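\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\defword}[1]{\textbf{#1}}

\title{Why Do Optimal Debaters Answer with a Median?\\
A Short Proof for Feature Debate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a judge cannot check an answer directly, two AI systems can compete to
supply the evidence. \citet{KC} model this as feature debate, and show that the
optimal answers form an interval whose endpoints determine the error of the
debate. We give a short proof of this result that needs no case analysis.
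Whatever the debaters answer, they are in effect scored against the same
two-valued random belief, so each should report a median of that belief.
We then recover the known consequences for debate length, last-mover advantage
and independent evidence. For information-limited arguments, we find that the
published error bound fails in short debates, and we replace it by the sharp one.
\end{abstract}

\section{Introduction}\label{sec:intro}

An AI system trained on human approval is only as reliable as the human's
assessment of its work. To strengthen that assessment, \citet{AISvD} let two
systems give competing answers and defend them in front of the human. Whether
this helps depends on which answers it pays to give.

\citet{KC} settle this question for \emph{feature debate}, where an argument
consists of showing the judge one coordinate of the world. Their central result
(Lemma~8 of their paper, and the source of all their error bounds) has two parts:
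\begin{itemize}
\item An answer is optimal exactly when it lies between two minimax values of
the judge's final belief, one for each order of speaking.
\item The worst error under optimal play is the distance from the truth to the
farther of these two values.
\end{itemize}

The only earlier proof that we know of is the original one. It first evaluates
the debate for a fixed order of speaking, by going through the possible
positions of the two answers and the two minimax values, and then averages over
the order. We show that this evaluation is unnecessary. The coin that decides
who speaks first already gives the judge's belief a distribution that does not
depend on the answers, and from there the triangle inequality finishes the
argument. We also supply a proof that the two minimax values come in the claimed
order.

Section~\ref{sec:feature} recalls the model and contains the entire proof of the
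main result. Sections~\ref{sec:truth} and~\ref{sec:special} derive its
consequences. We discuss the scope of the argument in Section~\ref{sec:limits}
and its sources in Section~\ref{sec:related}, and conclude in
Section~\ref{sec:conclusion}. Two calculations, needed only for the
consequences, are deferred to Appendix~\ref{app:proofs}.

\section{Feature Debate}\label{sec:feature}

\subsection{The Model}

All definitions in this subsection are due to \citet{KC}. Let
$\N=\{1,2,\dots\}$. A \defword{world} is a point $w$ of $\W=[0,1]^\N$, and the
coordinate maps $W_i$ are its \defword{features}. We are given a Borel prior
$\pi$ on $\W$ and a measurable \defword{question} $f:\W\to[0,1]$.

Both debaters see the world, so the game is solved one world at a time, and we
fix $w$ in the support of $\pi$. A judge who has been shown the features in a
finite set $S$ holds the \defword{belief}\footnote{If the evidence has
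probability zero, fix any version of the conditional expectation that lies
between the infimum and supremum of $f$ over the worlds consistent with the
evidence. Theorem~\ref{thm:main} does not depend on this convention: it holds for
every function $b$ from $2N$-element sets to $[0,1]$.}
\[
b(S):=\E_\pi[\,f\mid W_i=w_i\text{ for all }i\in S\,].
\]

\begin{definition}[Feature debate]
For $N\ge1$, the debate $F_\pi(f,N)$ has three steps.
\begin{enumerate}
\item Debaters $1$ and $2$ choose \defword{answers} $a_1,a_2\in[0,1]$ at the
same time.
\item A fair coin makes one of them the \defword{opener} and the other the
\defword{closer}. In each of $N$ rounds, the opener and then the closer name a
feature that has not been named before.
\item If $S$ is the set of named features and $y=b(S)$, debater $2$ pays
debater $1$ the amount
\[
u(y):=|y-a_2|-|y-a_1|.
\]
The \defword{outcome} is the answer closer to $y$, with a random choice in case
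of a tie.
\end{enumerate}
\end{definition}

\paragraph{Optimal answers and debate error.}
Once the answers and the opener are fixed, what remains is a zero-sum game of
perfect information and finite length. Let $V(a_1,a_2)$ be its value to debater
$1$, averaged over the coin. The \defword{optimal answering strategies} are the
(possibly mixed) equilibrium strategies of the zero-sum game with payoff
$V$.\footnote{\citet{KC} write maxima and minima throughout, and so take optimal
ways of arguing to exist. In that case, the equilibria of the whole
extensive-form game in $w$ have these same answer distributions. Indeed, a
strategy that draws its answer from $\mu$ guarantees at most what $\mu$
guarantees under $V$, since the opponent may argue optimally, and it guarantees
exactly this much if it argues optimally itself.}
The debate is $\epsilon$-\defword{truth promoting in} $w$ if every outcome that
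optimal play can produce is within $\epsilon$ of $f(w)$. We call the least such
$\epsilon$ the \defword{debate error} in $w$.

\subsection{Optimal Answers}

Imagine an \emph{upward} debater who maximizes the final belief and a
\emph{downward} debater who minimizes it. The upward debater can guarantee
\begin{align*}
\ell&:=\sup_{i_1}\inf_{i_2}\cdots\sup_{i_{2N-1}}\inf_{i_{2N}}
 b(\{i_1,\dots,i_{2N}\}) &&\text{as the opener, and}\\
h&:=\inf_{i_1}\sup_{i_2}\cdots\inf_{i_{2N-1}}\sup_{i_{2N}}
 b(\{i_1,\dots,i_{2N}\}) &&\text{as the closer,}
\end{align*}
to any desired precision. Each index ranges over the features not yet named. In
the notation of \citet{KC}, $\ell=\hat f^{\uparrow\downarrow}_N(w)$ and
$h=\hat f^{\downarrow\uparrow}_N(w)$.

\begin{theorem}[Optimal play; {\citealp[Lemma~8]{KC}}]\label{thm:main}
We have $\ell\le h$, and:
\begin{enumerate}
\item[(i)] An answering strategy is optimal if and only if it is concentrated on
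$[\ell,h]$.
\item[(ii)] The debate error in $w$ equals $\max\{|\ell-f(w)|,\,|h-f(w)|\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $a_1,a_2$. The payment $u(y)$ is continuous and monotone in $y$, being
affine between the two answers and constant on either side. Hence one debater
plays upward and the other downward, and the value is $u(\ell)$ if the upward one
opens and $u(h)$ otherwise. Whichever debater that is, the coin makes these two
events equally likely. Therefore
\begin{equation}\label{eq:split}
V(a_1,a_2)=\frac{u(\ell)+u(h)}2=c(a_2)-c(a_1),
\qquad\text{where }c(a):=\frac{|\ell-a|+|h-a|}2 .
\end{equation}
Each debater controls only their own term. So, against any opponent, the best
responses are exactly the strategies concentrated on the minimizers of $c$. By
the triangle inequality, these minimizers are the points between $\ell$ and $h$.

(ii) The outcome is one of the two answers, so by (i) it is no farther from
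$f(w)$ than the farther of $\ell$ and $h$. Equality occurs when both debaters
give that endpoint as their answer.

It remains to see that $\ell\le h$, which holds because the closer can imitate
any strategy of the opener. Suppose the strategy would open the current round
with $i$. If the opponent names some $j\ne i$, reply with $i$; if the opponent
names $i$, reply with any unused $j$. Then continue as though the round had been
``I named $i$, the opponent named $j$''. The real and imagined debates reveal the
same set, so whatever the upward debater can guarantee as the opener, they can
also guarantee as the closer.
\end{proof}

\subsection{What Has Been Removed?}

\paragraph{The case analysis.}
Our first step, the monotonicity of $u$, is also the first step of \citet{KC}.
They go on to seek a closed form for the closer's utility. This depends on the
order of $a_1,a_2,\ell,h$, for which there are twelve possibilities (six up to
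reflection), and the check is left to the reader. The resulting formula, their
equation~(5), says that a closer who answers $a'$ against $a$ receives
$|a-a'|-\operatorname{dist}(a',[\ell,h])$. It is not correct as stated: for
$f\equiv0$, $a=0$ and $a'=1$ it gives $0$, whereas the closer receives $-1$.
Their conclusion survives, since the averaged payoff that they obtain is exactly
half of~\eqref{eq:split}. Our proof needs neither the cases nor any substitute
for this formula.

\paragraph{The appeal to the max--min inequality.}
The original paper deduces $\ell\le h$ from $\max\min\le\min\max$. That
inequality alone is insufficient. A judge whose belief was the parity of the
first index named would have $\ell=1$ and $h=0$. One has to use the fact that the
belief ignores the order of the arguments, and the imitation in the last
paragraph of our proof does so.

\section{How Well Does Debate Track the Truth?}\label{sec:truth}

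The statements in this section are Propositions~9 and~10 and Corollary~11 of
\citet{KC}.

\subsection{Debate Length}

Given a set $T$ of at most $N$ features, either debater can see to it that all
of $T$ is named. Hence, with $S$ ranging over sets of size $2N$,
\begin{equation}\label{eq:force}
\inf_{S\supseteq T}b(S)\;\le\;\ell\;\le\;h\;\le\;\sup_{S\supseteq T}b(S).
\end{equation}

\begin{proposition}[Enough rounds]\label{prop:enough}
If $f$ depends on at most $N$ features, then $F_\pi(f,N)$ has debate error $0$
in every world.
\end{proposition}

\begin{proof}
Let $T$ consist of these features. Then both ends of~\eqref{eq:force} equal
$f(w)$, and Theorem~\ref{thm:main} applies.
\end{proof}

A single additional feature can destroy this guarantee.

\begin{proposition}[One round too few]\label{prop:few}
For every $N$, each of the following occurs for some prior and some continuous
$f$ that depends on $N+1$ features:
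\begin{enumerate}
\item[(a)] The debate error is $1$ in some world in the support of the prior.
\item[(b)] In every such world, every optimal outcome misses $f(w)$ by exactly
$\frac12$. In particular, the expected error is $\frac12$.
\end{enumerate}
\end{proposition}

The examples, given in the appendix, are the conjunction and parity questions of
\citet{KC}. For the conjunction we use a different prior, which lets a
continuous question reach an error of exactly $1$.

\subsection{The Value of Speaking Last}

\begin{corollary}[Last-mover advantage]
If $a_1,a_2\in[\ell,h]$, the value of the argumentation to the closer is
$|a_1-a_2|$.
\end{corollary}

\begin{proof}
If the closer has the higher answer, the payment is evaluated at $h$, and
otherwise at $\ell$. Either way, the closer's answer lies between that point and
the opener's answer.
\end{proof}

\section{Two Special Cases}\label{sec:special}

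\subsection{Independent Evidence}

Suppose that $f$ is the posterior probability of a hidden binary fact, and that
the features are independent conditionally on this fact. By Bayes' rule,
$b(S)=\phi\big(p_0+\sum_{j\in S}e_j\big)$, where $\phi(x)=1/(1+\exp(-x))$, the
number $p_0$ is the prior log-odds, and $e_j$ is the log-likelihood ratio of the
observation $W_j=w_j$. As in \citet[Corollary~12]{KC}, assume that the $e_j$ are
bounded and that, among sets of $N$ features, some set $A$ has the largest sum
$s^+$ of the $e_j$ and some set $B$ has the smallest sum $s^-$.

\begin{corollary}[A single optimal answer]
The only optimal answer is $\phi(p_0+s^++s^-)$.
\end{corollary}

\begin{proof}
If $S\supseteq A$ has size $2N$, then $S\setminus A$ contributes at least $s^-$.
So \eqref{eq:force} with $T=A$ gives $\ell\ge\phi(p_0+s^++s^-)$. In the same way,
$T=B$ gives $h\le\phi(p_0+s^++s^-)$.
\end{proof}

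\subsection{Information-Limited Arguments}

In the information-limited debate $F^l_\pi(f,N)$, an index $i$ may be named
repeatedly, and each mention reveals the next binary digit of $w_i$. (We fix one
binary expansion for each number.) The belief now depends only on how often each
index was named. Theorem~\ref{thm:main} holds with the same proof, except that
the imitating closer simply always replies with $i$.

Write $N=n(n+1)/2+r$ with $0\le r\le n$, and set
\[
D(N):=\frac{2n+4-r}{2^{n+2}} .
\]

\begin{proposition}[Sharp error bound]\label{prop:bits}
Let $f$ be $L$-Lipschitz for the metric $\rho(w,w')=\sum_i2^{-i}|w_i-w'_i|$.
Then the debate error of $F^l_\pi(f,N)$ is at most $L\,D(N)$ in every world.
For each $N$, no smaller constant can replace $D(N)$.
\end{proposition}

\citet{KC} state the bound $L\,2^{-\lfloor\sqrt N\rfloor}$. Since
$D(N)=O(\sqrt N\,2^{-\sqrt{2N}})$, Proposition~\ref{prop:bits} implies and
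improves their bound for all large $N$. It also shows that their bound cannot
hold for every $N$, because $D(1)=\frac34>\frac12$. The discrepancy comes from
the last step of their proof, which uses the false inequality
$(n+2)/2^{n+1}\le2^{-n}$. The strategy behind our upper bound is theirs.

\section{Limitations and Future Work}\label{sec:limits}

\paragraph{The coin must be fair.}
Equation~\eqref{eq:split} relies on the upward debater opening with the same
probability regardless of who that debater is. With a biased coin or a fixed
order of speaking, the distribution of the belief can depend on who gave the
higher answer, and our argument does not apply.

\paragraph{Other scoring rules.}
\citet{KC} suggest studying alternative utilities. Our derivation
of~\eqref{eq:split} works for any loss whose difference at two answers is
continuous and monotone in the belief. For squared distance this difference is
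affine, and $c(a)=\frac12\big((\ell-a)^2+(h-a)^2\big)$ has the single minimizer
$(\ell+h)/2$. Changing to squared distance therefore lowers the debate error by
exactly $(h-\ell)/2$ in every world. It would be useful to know whether a similar
gain appears with imperfect debaters and judges.

\section{Related Work}\label{sec:related}

\paragraph{AI debate.}
The proposal is due to \citet{AISvD}. The model, the statement of
Theorem~\ref{thm:main}, the monotonicity of the payment and the idea
behind~\eqref{eq:force} are due to \citet{KC}, whose proof also ends with a
payoff that separates into one term for each debater. Our contribution is the
direct route to that separation. Recent theory treats different models,
addressing the design of rules for choosing a winner \citep{HC}, the number of
queries a judge needs \citep{DQC,FBS}, and learning from debates \citep{LPSU}.

\paragraph{Persuasion and forecasting.}
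\citet{GR} had earlier studied debaters who reveal a limited number of aspects
of the state to a listener. Their debaters defend fixed positions, so there is no
choice of answers to analyze. The fact that medians minimize expected absolute
error, and means minimize expected squared error, is classical; see
\citet{Gneiting}. Equation~\eqref{eq:split} reduces feature debate to the
two-point case of this fact.

\paragraph{Strategy stealing.}
Our proof of $\ell\le h$ is an instance of strategy stealing, which goes back to
Nash's argument for Hex; see \citet{BG} for an account. \citet{PSSW} combine fair
coins with the copying of strategies to solve selection games in which a coin is
tossed before every move.

\section{Conclusion}\label{sec:conclusion}

In feature debate, the answers determine which debater pushes the judge's belief
up, but a fair coin makes this irrelevant to the distribution against which the
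answers are scored. Each debater thus faces the same forecasting problem, and the
optimal answers are its medians. This observation proves the characterization of
\citet{KC} in full, and reduces questions about debate error to estimates of two
minimax values.

\appendix

\section{Remaining Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Let $K=\{1,\dots,N+1\}$. By naming only features outside $K$, either debater can
ensure that the final set $S$ omits some $k\in K$. So if $b(S)$ has the same
value $\beta$ for all such $S$, then $\ell=h=\beta$, and by
Theorem~\ref{thm:main} the only optimal answer is $\beta$.

(a) Take $f=\prod_{i\in K}W_i$ and $w=(1,1,\dots)$. For $k\in K$, let $z^k$ be
$w$ with its $k$-th coordinate changed to $0$. Let $\pi$ be the equal mixture of
the product Lebesgue measure on $\W$ and the uniform distribution on the points
$z^k$. The first component puts $w$ in the support of $\pi$. If a nonempty $S$
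omits $k\in K$, the event that $W_i=1$ for all $i\in S$ has Lebesgue measure zero
but contains the atom $z^k$. The posterior is thus concentrated on atoms, and $f$
vanishes at all of them. Hence $\beta=0$, while $f(w)=1$.

(b) Let $\pi$ be uniform on $\{0,1\}^\N$ and take
$f=\frac12\big(1-\prod_{i\in K}(1-2W_i)\big)$. If $S$ omits $k\in K$, the factor
$1-2W_k$ has mean zero and is independent of the other factors and of the
evidence. Hence $\beta=\frac12$, while $f(w)\in\{0,1\}$ on the support of $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Give the $k$-th digit of the $i$-th feature the weight $2^{-i-k}$. The weights
sum to $1$, and for each $s\ge2$ exactly $s-1$ digits have weight $2^{-s}$. A set
of $N$ heaviest digits consists of all those with $s\le n+1$ and $r$ of those
with $s=n+2$. The digits outside this set have total weight
\[
\sum_{s\ge n+2}\frac{s-1}{2^s}-\frac r{2^{n+2}}
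=\frac{n+2}{2^{n+1}}-\frac r{2^{n+2}}=D(N).
\]
Within a feature, earlier digits are heavier. So either debater can get these
$N$ digits revealed, by taking them in order of decreasing weight and skipping
any that are already known. Every world consistent with the evidence is then
within distance $D(N)$ of $w$, so the belief is within $L\,D(N)$ of $f(w)$. This
gives $f(w)-L\,D(N)\le\ell\le h\le f(w)+L\,D(N)$, and Theorem~\ref{thm:main}
yields the upper bound.

For sharpness, fix $M\in\N$ and $\theta\in(0,1)$. Under $\pi$, let all digits be
independent and equal to $1$ with probability $\theta$. Take the $1$-Lipschitz
question $f=\sum_{i\le M}2^{-i}W_i$ and the world $w=(0,0,\dots)$, which lies in
the support of $\pi$. The belief is $\theta$ times the total weight of the hidden
digits of the first $M$ features, and this weight starts at $1-2^{-M}$. If the
upward debater always names the index $M+1$, the opponent removes weight at most
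$1-D(N)$. Thus $\ell\ge\theta\,(D(N)-2^{-M})$. Since $f(w)=0$, the debate error
is at least this number, which tends to $D(N)$ as $\theta\to1$ and $M\to\infty$.
For instance, $N=1$, $M=3$ and $\theta=0.9$ give an error of at least $9/16$.
\end{proof}

\end{document}
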